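# A universal strictly proper scoring rule for node selection tasks on graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel scores such as the Resistance score and the Diffusion score evaluate a distribution over the nodes of a graph in a way that is both graph-aware and strictly proper. Each of them, however, is nearly blind to errors that another kernel score detects. We show that one scoring rule can stand in for all of them. To put scores on a common scale, we require them to be 1-Lipschitz in the true node. On every connected weighted graph with $N$ nodes we construct a parameter-free, strictly proper rule, the *Envelope score*. For all estimates and all true distributions, its regret is at least $c/\log N$ times the regret of every kernel score. The order $\log N$ is optimal, whereas every kernel score loses a factor of order at least $N$ on every unweighted graph. We also determine the optimal factor for every label taxonomy, up to absolute constants. Finally, we show that the factor stays bounded over the finite subsets of a metric space if and only if that space is a doubling snowflake. In particular, it is unbounded for ordinal categories.

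## 1 Introduction

A probabilistic method for node selection outputs a distribution over the nodes of a graph and is evaluated against one true node. Source detection and hierarchical classification are typical examples. Hilfiker, Brack and Sterchi (2026) argue that such an evaluation should be strictly proper and should respect proximity in the graph. They propose two kernel scores with these properties, the Resistance score and the Diffusion score.

This leaves the user with a choice. The Diffusion score requires a resolution. The Resistance score does not, but those authors point out that it may lose sight of the global structure of a large graph. Strict propriety cannot decide between the candidates, since it says that a wrong estimate is penalised without saying by how much. We therefore ask: **is there a single graph-aware score that penalises every error almost as strongly as the kernel score best suited to that error?**

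We show that there is, and that it cannot be a kernel score. The contributions are as follows.

- On every graph we construct a score that dominates all kernel scores up to a factor $O(\log N)$ (Theorem 5.9). Its regret controls a transport cost at all distance scales at once, and it comes with a convex training loss.
- The factor $\log N$ is optimal on complete graphs, stars, hypercubes and expanders (Corollary 6.4). A kernel score needs a factor $\Omega(N)$ on every unweighted graph (Proposition 6.1).
- We find the order of the optimal factor for every taxonomy (Corollary 6.6), and we characterise the metric spaces on which it is bounded (Theorem 6.7).

Section 2 states the problem, Section 3 collects background, and Section 4 reviews earlier work. Section 5 constructs the score, and Section 6 studies its optimality. Section 7 discusses limitations and open questions.

## 2 Problem Statement

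Let $G=(V,E)$ be a connected graph with $N\ge2$ nodes and positive edge lengths, and let $d$ be its shortest-path distance. Every finite metric space is of this form. We call $G$ *unweighted* if all edge lengths are $1$. Balls $B(x,r)$ are closed, logarithms are natural, and $c,C$ denote positive absolute constants.

Let $\Delta$ be the set of distributions on $V$, and $e_i$ the point mass at $i$. A scoring rule is a function $S:\Delta\times V\to\mathbb R$, with smaller values being better. Write $S(p,q)=\sum_iq_iS(p,i)$. The *regret* of the estimate $p$ under the true distribution $q$ is
$$D_S(p,q)=S(p,q)-S(q,q).$$
The rule is *proper* if $D_S\ge0$, and *strictly proper* if $D_S(p,q)>0$ whenever $p\ne q$.

Any regret can be inflated by rescaling, so a comparison of scores needs a normalisation. The graph provides one: nearby outcomes should receive nearby scores.

**Definition 2.1.** A scoring rule is *Lipschitz* if $|S(p,i)-S(p,j)|\le d(i,j)$ for all $p,i,j$.

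The Error distance, which is the distance from the mode of $p$ to the true node, has this property. Subject to the normalisation, we want errors to be as expensive as possible.

**Definition 2.2.** A Lipschitz proper scoring rule $S$ is *$\Lambda$-universal* if
$$D_{S'}(p,q)\le\Lambda\,D_S(p,q)$$
for all $p,q\in\Delta$ and every Lipschitz kernel score $S'$ (see Section 3). The *price of universality* $\kappa(V)=\kappa(V,d)$ is the infimum of those $\Lambda$ for which a $\Lambda$-universal rule exists.

The price does not change when $d$ is rescaled. Moreover,
$$d\le d'\le Ad\quad\Longrightarrow\quad\kappa(V,d')\le A\,\kappa(V,d).\tag{1}$$
Indeed, a $d$-Lipschitz score is $d'$-Lipschitz, and a $d'$-Lipschitz score divided by $A$ is $d$-Lipschitz.

## 3 Background on Proper Scoring Rules

### 3.1 Kernel scores

A symmetric, conditionally negative definite kernel $k$ on $V$ defines the proper *kernel score*
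$$S_k(p,i)=\mathbb E\,k(J,i)-\tfrac12\,\mathbb E\,k(J,J'),\qquad J,J'\sim p\text{ independent}$$
(Gneiting and Raftery, 2007). We still speak of a kernel score after adding a function of $i$ alone. In either case the regret is
$$D_k(p,q)=-\tfrac12\sum_{i,j}k(i,j)(p_i-q_i)(p_j-q_j).\tag{2}$$

The Resistance score uses the effective resistance $\omega$ as its kernel. It is Lipschitz because $\omega$ is a metric with $\omega\le d$ (Klein and Randić, 1993). On a path it equals the Ranked probability score (Hilfiker et al., 2026). The Brier score and the Diffusion score at any resolution enter Definition 2.2 after division by their Lipschitz constants.

Our lower bounds use only the following examples. For a 1-Lipschitz function $f:V\to[0,r]$, the kernel $(f_i-f_j)^2/2r$ gives the *test score*
$$S_f(p,i)=\frac{(f^\top p-f_i)^2}{2r},\qquad D_f(p,q)=\frac{(f^\top(p-q))^2}{2r}.\tag{3}$$
It is Lipschitz because $|f_i+f_j-2f^\top p|\le2r$.

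### 3.2 Entropy and transport

The *entropy* of a proper score is $H(p)=S(p,p)$. The *Wasserstein distance* $W(p,q)$ is the minimum of $\mathbb E\,d(I,J)$ over all couplings $(I,J)$ of $p$ and $q$.

**Lemma 3.1.** *Let $S$ be Lipschitz and proper. Then $|H(p)-H(q)|\le W(p,q)$ and $D_S(p,q)\le 2W(p,q)$. If $S$ is $\Lambda$-universal, then for every 1-Lipschitz $f:V\to[0,r]$,*
$$H\Big(\frac{p+q}2\Big)-\frac{H(p)+H(q)}2\ \ge\ \frac{(f^\top(p-q))^2}{8r\Lambda}.\tag{4}$$

*Proof.* Propriety and the Lipschitz condition give $H(q)\le S(p,q)\le H(p)+W(p,q)$. Together with the same inequalities for $p$ and $q$ exchanged, this proves the first two claims. With $m=(p+q)/2$, the left side of (4) equals $\frac12[D_S(m,p)+D_S(m,q)]$. Now compare $S$ with the test score (3). ∎

## 4 Related Work

**Graph-aware scores.** Besides the kernel scores above, there is the hierarchical cross-entropy of Bertinetto et al. (2020). It is defined on the leaves of a given tree and is unbounded. Mensch, Blondel and Peyré (2019) derive geometric losses from entropic optimal transport. We know of no guarantee of the form of Definition 2.2 for these rules.

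**Universal losses.** Painsky and Wornell (2020) show that the regret of the logarithmic score dominates the regrets of large classes of smooth proper losses. Our notion of universality follows theirs. The logarithmic score, however, ignores the graph and has no finite Lipschitz constant, and it is the Lipschitz constraint that makes the present problem difficult. Bao and Takatsu (2024) show that the regret of a proper loss cannot control a norm at better than a square-root rate. Vayer and Gribonval (2023) study when kernel norms control Wasserstein distances.

**Multiscale entropies.** The closest techniques come from metrical task systems. Coester and Lee (2019) use shifted conditional entropies on trees. Ebrahimnejad and Lee (2021) extend them to general metrics, using a hierarchy of nets chosen greedily by volume that has only polynomially many paths. Lemmas 5.2–5.4 adapt these two ideas. The telescoping of volume ratios is familiar from Fakcharoenphol, Rao and Talwar (2004).

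These methods lose one logarithm through random partitions and a second through the entropy. For metrical task systems the resulting $\log^2N$ is unavoidable (Bubeck, Coester and Rabani, 2023). The new step here is to replace averaging over random partitions by a penalised maximum, which loses only one logarithm in total. Maxima penalised by a distance also occur in Wasserstein-robust learning (Shafieezadeh-Abadeh et al., 2019). The passage from a loss to a proper score through its Bayes act is classical (Grünwald and Dawid, 2004).

## 5 A universal scoring rule for node selection

We first identify one quantity that bounds all kernel regrets. We then build a taxonomy in which a node of $G$ may appear as many different leaves, and score an estimate against the least favourable of them.

### 5.1 A transport cost above all kernel scores

Define
$$T(p,q)=\min_{(I,J)}\int_0^\infty\Pr[d(I,J)>t]^2\,dt=\min_{(I,J)}\mathbb E\min\{d(I,J),\,d(I',J')\}.\tag{5}$$
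The minimum is over couplings of $p$ and $q$, and $(I',J')$ is an independent copy of $(I,J)$. Without the square, the integral would give $W(p,q)$. Note that $T(e_i,e_j)=d(i,j)$, and that $T(p,q)=0$ only if $p=q$.

**Lemma 5.1.** *Every Lipschitz kernel score $S$ satisfies $D_S\le T$.*

*Proof.* By (2), for any coupling we have $D_S(p,q)=-\frac12\mathbb E\,\Gamma$, where
$$\Gamma=k(I,I')-k(I,J')-k(J,I')+k(J,J').$$
We can rewrite this as
$$\Gamma=[S(e_I,I')-S(e_I,J')]-[S(e_J,I')-S(e_J,J')],$$
so $|\Gamma|\le2d(I',J')$. Since $k$ is symmetric, also $|\Gamma|\le2d(I,J)$. ∎

### 5.2 An overlapping taxonomy

**Lemma 5.2.** *For every $s>0$ there is a partition of $V$ with the following properties. Each cell lies within distance $4s$ of its centre, and distinct centres are more than $4s$ apart. Every ball $B(x,s)$ meets at most $|B(x,7s)|/|B(x,s)|$ cells.*

*Proof.* Among the nodes not yet covered, choose a centre $z$ that maximises $|B(z,2s)|$. Its cell consists of the uncovered nodes of $B(z,4s)$. Repeat until $V$ is covered. The centres are more than $4s$ apart, so the balls $B(z,2s)$ are disjoint.

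Suppose the cell of $z$ contains some $w\in B(x,s)$. Then $w$ was uncovered when $z$ was chosen, so $|B(z,2s)|\ge|B(w,2s)|\ge|B(x,s)|$. Also $B(z,2s)\subseteq B(x,7s)$. The bound follows. ∎

Rescale $d$ so that all nonzero distances exceed $16$. This loses nothing, because $T$ and the Lipschitz condition scale in the same way. Put $r_\ell=18^\ell$, and let $L$ be the least integer with $r_L\ge\operatorname{diam}V$.

For $0\le\ell\le L$, let $\mathcal P_\ell$ be the partition of Lemma 5.2 with $s=2r_\ell$. Its cells have diameter at most $16r_\ell$. The partition $\mathcal P_0$ consists of singletons, and $\mathcal P_L=\{V\}$. If $n_\ell(x)$ denotes the number of cells of $\mathcal P_\ell$ that meet $B(x,2r_\ell)$, then
$$\prod_{\ell=0}^Ln_\ell(x)\ \le\ \prod_{\ell=0}^L\frac{|B(x,2r_{\ell+1})|}{|B(x,2r_\ell)|}\ \le\ N.\tag{6}$$

We now define a rooted tree, whose elements we call *vertices* to distinguish them from the nodes of $G$. A vertex at level $\ell$ is a sequence $(C_L,\dots,C_\ell)$ of cells $C_j\in\mathcal P_j$ such that
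$$d(C_j,C_{j-1})\le r_j\qquad(\ell<j\le L).$$
Its children are its extensions by one cell. Every vertex of positive level has a child, so the leaves are the vertices at level $0$. A leaf ending in $C_0=\{x\}$ has *label* $x$.

**Lemma 5.3.** *The tree has at most $N^2$ leaves. The labels of two leaves below a common vertex at level $\ell$ are at distance at most $20r_\ell$.*

*Proof.* Consider a leaf $(C_L,\dots,C_0)$ with label $x$. We claim that $d(x,C_\ell)\le2r_\ell$. This is clear for $\ell=0$, and by induction
$$d(x,C_\ell)\le2r_{\ell-1}+16r_{\ell-1}+r_\ell=2r_\ell.$$
By (6), at most $N$ leaves therefore have label $x$. The second statement follows from the claim and $\operatorname{diam}C_\ell\le16r_\ell$. ∎

### 5.3 The Envelope score

A *routing* $\nu$ assigns to each internal vertex $u$ a distribution $\nu|_u$ on its children. We write $\nu_v$ for the probability given to a child $v$. Routings form a compact convex set. Descending from the root according to $\nu$ produces a random leaf, and we denote the distribution of its label by $P(\nu)\in\Delta$.

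Let $\theta$ be the routing that produces a uniformly random leaf. For a routing $\nu$, put $\bar\nu=(\nu+\theta)/2$. For a child $v$ of $u$, define
$$\sigma(\nu,v)=-\log\bar\nu_v+\mathrm{KL}(\theta|_u\,\|\,\bar\nu|_u),\qquad a_v=\log(4/\theta_v).$$
Thus $\sigma$ is a bounded version of the logarithmic score. Below, $\mathrm{TV}$ denotes half the $\ell_1$ distance.

**Lemma 5.4.** *The function $\sigma(\cdot,v)$ is continuous and convex, with values in $[0,a_v]$. For routings $\nu,\nu'$ and every internal vertex $u$,*
$$\sum_{v\text{ child of }u}\nu'_v\,[\sigma(\nu,v)-\sigma(\nu',v)]\ \ge\ \mathrm{TV}(\nu|_u,\nu'|_u)^2.$$

*Proof.* Convexity follows from that of $-\log$. Since $\bar\nu\ge\theta/2$, the two terms of $\sigma$ are continuous and lie in $[0,\log(2/\theta_v)]$ and $[0,\log2]$, respectively.

Up to a constant depending only on $\theta$, we have $\sum_v\nu'_v\sigma(\nu,v)=-2\sum_v\bar\nu'_v\log\bar\nu_v$. The left side of the inequality is therefore $2\,\mathrm{KL}(\bar\nu'|_u\|\bar\nu|_u)$. By Pinsker's inequality this is at least $4\,\mathrm{TV}(\bar\nu|_u,\bar\nu'|_u)^2=\mathrm{TV}(\nu|_u,\nu'|_u)^2$. ∎

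For a leaf $y=(C_L,\dots,C_0)$, let $y_\ell$ be its ancestor at level $\ell$. For a node $i$, set
$$\Phi(\nu,y,i)=\sum_{\ell=0}^{L-1}\Big[r_\ell\,\sigma(\nu,y_\ell)-a_{y_\ell}\min\{d(i,C_\ell),r_\ell\}\Big],\qquad F(\nu,i)=\max_y\Phi(\nu,y,i).\tag{7}$$
The first part of $\Phi$ is a bounded hierarchical cross-entropy. The second part is a penalty for using cells that miss the true node. Write $F(\nu,p)=\sum_ip_iF(\nu,i)$.

**Definition 5.5.** For each $p\in\Delta$, fix any routing $\nu_p$ that minimises $F(\cdot,p)$. The *Envelope score* is
$$S_{\mathrm{env}}(p,i)=\frac{F(\nu_p,i)}{7\log N}.$$

The penalties must be large enough to force the maximising leaf to carry the correct label. They must also be small enough to keep $F$ Lipschitz. The next two lemmas verify these requirements.

**Lemma 5.6.** *For all $\nu$ and $i$, the maximum in (7) is attained at a leaf with label $i$.*

*Proof.* Let $y=(C_L,\dots,C_0)$ be a maximiser. Let $j$ be the lowest level with $d(i,C_j)\le r_j$, which exists because $C_L=V$. If $j=0$, the label of $y$ is $i$.

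Otherwise $d(i,C_\ell)>r_\ell$ for all $\ell<j$. Since $\sigma(\nu,y_\ell)\le a_{y_\ell}$, the summands of (7) with $\ell<j$ are nonpositive. Replace $C_{j-1},\dots,C_0$ by the cells that contain $i$. The result is again a leaf, because $d(i,C_j)\le r_j$, and its label is $i$.

The summands with $\ell\ge j$ are unchanged. Those with $\ell<j$ now carry no penalty and are nonnegative. Hence the new leaf is also a maximiser. ∎

**Lemma 5.7.** *For all $\nu,i,j$ we have $|F(\nu,i)-F(\nu,j)|\le7\log N\cdot d(i,j)$.*

*Proof.* It suffices to prove the bound for $\Phi(\nu,y,\cdot)$ with $y$ fixed. Put $t=d(i,j)$ and
$$g_\ell=\big|\min\{d(i,C_\ell),r_\ell\}-\min\{d(j,C_\ell),r_\ell\}\big|\le\min\{t,r_\ell\}.$$
We must bound $\sum_\ell\big(\log(1/\theta_{y_\ell})+\log4\big)g_\ell$.

The product $\prod_\ell\theta_{y_\ell}$ is the reciprocal of the number of leaves. By Lemma 5.3,
$$\sum_\ell\log(1/\theta_{y_\ell})\,g_\ell\le2t\log N.$$

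It remains to bound $\sum_\ell g_\ell$. The levels with $r_\ell\le t$ contribute at most $\frac{18}{17}t$. Suppose that $r_\ell>t$ and $g_\ell\ne0$. Then one of $i,j$ is within distance $r_\ell$ of $C_\ell$, and one of them lies outside $C_\ell$. So $B(i,2r_\ell)$ meets both $C_\ell$ and another cell, which means $n_\ell(i)\ge2$. By (6), there are at most $\log_2N$ such levels.

The total is at most $t\big[2\log N+(\frac{18}{17}+\log_2N)\log4\big]\le7t\log N$. ∎

**Proposition 5.8.** *For every routing $\nu$ and every $q\in\Delta$,*
$$T(P(\nu),q)\le720\,\Big[F(\nu,q)-\min_{\nu'}F(\nu',q)\Big].$$

*Proof.* *Step 1: lifting $q$ to the tree.* Let $\mathcal M$ be the set of distributions on the leaves whose label has distribution $q$. For $\mu\in\mathcal M$, put $\Phi(\nu,\mu)=\sum_y\mu_y\Phi(\nu,y,\operatorname{label}y)$. By Lemma 5.6,
$$F(\nu,q)=\max_{\mu\in\mathcal M}\Phi(\nu,\mu).$$
The function $\Phi(\nu,\mu)$ is continuous, convex in $\nu$ and linear in $\mu$, and both variables range over compact convex sets. The minimax theorem (Sion, 1958) thus gives a $\mu\in\mathcal M$ with $\min_{\nu'}\Phi(\nu',\mu)=\min_{\nu'}F(\nu',q)$.

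*Step 2: the excess loss.* Let $\mu(u)$ be the mass of the leaves below $u$. Let $\nu^\mu$ be the routing formed by the conditional probabilities of $\mu$, chosen arbitrarily where $\mu(u)=0$. Put
$$t_\ell=\sum_{u\text{ at level }\ell+1}\mu(u)\,\mathrm{TV}(\nu|_u,\nu^\mu|_u).$$
The penalties in (7) do not depend on the routing. Lemma 5.4 and Jensen's inequality on each level therefore give
$$F(\nu,q)-\min_{\nu'}F(\nu',q)\ \ge\ \Phi(\nu,\mu)-\Phi(\nu^\mu,\mu)\ \ge\ \sum_{\ell=0}^{L-1}r_\ell t_\ell^2.\tag{8}$$

*Step 3: a coupling.* Run the descents according to $\nu$ and $\nu^\mu$ together. Couple their steps maximally while they agree, and let them continue independently afterwards. Their labels $(I,J)$ form a coupling of $P(\nu)$ and $q$.

Let $Z=r_\ell$ if the descents first differ at level $\ell$, and $Z=0$ if they never differ. Both descents visit $u$ with probability at most $\mu(u)$, so $\Pr[Z=r_\ell]\le t_\ell$. On that event they share a vertex at level $\ell+1$. Lemma 5.3 therefore gives $d(I,J)\le360Z$.

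For an independent copy $Z'$ of $Z$,
$$\mathbb E\min\{Z,Z'\}\le\sum_{\ell,j}18^{-|\ell-j|/2}\,(\sqrt{r_\ell}\,t_\ell)(\sqrt{r_j}\,t_j)\le\Big(1+\frac2{\sqrt{18}-1}\Big)\sum_\ell r_\ell t_\ell^2\le2\sum_\ell r_\ell t_\ell^2,$$
where the middle step uses $ab\le(a^2+b^2)/2$. Combining this with (5) and (8) proves the claim. ∎

**Theorem 5.9.** *On every connected weighted graph, the Envelope score is Lipschitz and strictly proper, and for all $p,q\in\Delta$,*
$$T(p,q)\le5040\log N\cdot D_{\mathrm{env}}(p,q).$$
*In particular, it is $(5040\log N)$-universal.*

*Proof.* The score is Lipschitz by Lemma 5.7. Proposition 5.8 with $\nu=\nu_p$ and $q=p$ gives $T(P(\nu_p),p)=0$, so $P(\nu_p)=p$. Applying it again with $\nu=\nu_p$ and arbitrary $q$ yields
$$T(p,q)\le720\,[F(\nu_p,q)-F(\nu_q,q)]=5040\log N\cdot D_{\mathrm{env}}(p,q).$$
This implies strict propriety. Universality follows from Lemma 5.1. ∎

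### 5.4 Beyond kernel scores

By Theorem 5.9 and Lemma 3.1, the regret $D_{\mathrm{env}}(e_j,e_i)$ lies between $c\,d(i,j)/\log N$ and $2d(i,j)$. The score thus tracks the Error distance at every scale. It also controls losses that do not come from kernels.

**Corollary 5.10.**

1. *Consider a finite set of actions, each with a 1-Lipschitz loss $V\to[0,r]$. Under $q$, an action that is optimal for $p$ has excess expected loss at most $C\sqrt{r\log N\cdot D_{\mathrm{env}}(p,q)}$.*
2. *Let $S$ be proper and continuously differentiable in the estimate, with $|S(p,i)-S(q,i)|\le W(p,q)$ for all $p,q,i$. Then $D_S\le5040\log N\cdot D_{\mathrm{env}}$.*

*Proof.* 1. Take a coupling that is optimal in (5). The expected losses of any action under $p$ and under $q$ differ by at most
$$\mathbb E\min\{d(I,J),r\}=\int_0^r\Pr[d(I,J)>t]\,dt\le\sqrt{r\,T(p,q)}.$$
The excess loss is at most twice this.

2. The vector $S(p,\cdot)$ is a supergradient of the concave function $H$ and is continuously differentiable. Hence $H$ is twice continuously differentiable on the relative interior of $\Delta$. By the hypothesis, its Hessian $Q$ satisfies $|Q(e_i-e_j,e_{i'}-e_{j'})|\le2d(i,j)$. By symmetry it is also bounded by $2d(i',j')$.

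As in Lemma 5.1, it follows that $|Q(p-q,p-q)|\le2T(p,q)$ at every interior point. Taylor's formula gives $D_S\le T$ for interior $p,q$, and continuity extends this to the boundary. ∎

## 6 The price of universality

Let $M=M(V)\ge2$ be the largest size of a set whose pairwise distances all lie in $[r,4r]$ for some $r>0$. By considering maximal $r$-separated subsets, we see that
$$\text{every ball of radius }2r\text{ is covered by }M\text{ balls of radius }r.\tag{9}$$

### 6.1 Kernel scores are far from universal

**Proposition 6.1.** *If a kernel score is $\Lambda$-universal, then $\Lambda\ge\lfloor M/2\rfloor/8$. On an unweighted graph, moreover, $\Lambda\ge\lfloor N/2\rfloor/8$.*

*Proof.* Suppose that $2n$ nodes at mutual distances at least $r$ are grouped into pairs $(i_s,j_s)$ with $d(i_s,j_s)\le4r$. Choose one node from each pair, uniformly and independently. Let $p$ be uniform on the chosen set $A$, and $q$ uniform on the other $n$ nodes.

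The cross terms in (2) have mean zero. By Lemma 5.1,
$$\mathbb E\,D_k(p,q)=n^{-2}\sum_sD_k(e_{i_s},e_{j_s})\le4r/n.$$
For every choice of $A$, the test score with $f=(r-d(\cdot,A))_+$ has regret $r/2$. Hence $\Lambda\ge n/8$.

We can always take $n=\lfloor M/2\rfloor$. In an unweighted graph we can take $r=1$ and $n=\lfloor N/2\rfloor$. To see this, root a spanning tree and pair a deepest leaf with a sibling, or with its parent if it has no sibling. Remove the pair and repeat. ∎

### 6.2 Lower bounds for all scores

There are two obstructions to a small price. The first is high dimension.

**Proposition 6.2.** *For every graph, $\kappa(V)\ge\lfloor\log_2M\rfloor/32$.*

*Proof.* Put $m=\lfloor\log_2M\rfloor$, and take $2^m$ nodes with pairwise distances in $[r,4r]$. Let $H$ be the entropy of a $\Lambda$-universal score.

Let $p$ and $q$ be uniform on two disjoint subsets $A,A'$ of these nodes, of equal size. With $f=(r-d(\cdot,A))_+$, the right side of (4) equals $r/(8\Lambda)$. Starting from the uniform distribution $u$ on all $2^m$ nodes and halving $m$ times, we obtain
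$$H(u)-\sum_iu_iH(e_i)\ge\frac{mr}{8\Lambda}.$$
By Lemma 3.1, the left side is at most $4r$. ∎

The second obstruction is a long geodesic. The proof is given in Appendix A.

**Proposition 6.3.** *Suppose $V$ contains nodes $x_0,\dots,x_n$ with $d(x_a,x_b)=|a-b|$. If $m\ge1$ is an integer with $(m+4)10^m\le n$, then $\kappa(V)\ge\sqrt m/42$.*

**Corollary 6.4.**

1. *We have $\kappa=\Theta(\log N)$ on complete graphs, stars and hypercubes. The same holds on any family of unweighted graphs with bounded degree and diameter $O(\log N)$, such as expanders and complete binary trees.*
2. *The path with $N$ nodes has $\kappa\ge c\sqrt{\log N}$.*
3. *Every connected unweighted graph has $\kappa\ge c(\log N)^{1/3}$.*

*Proof.* 1. By Theorem 5.9 and Proposition 6.2, it suffices to show that $\log M=\Omega(\log N)$. This is clear for complete graphs and stars. For hypercubes, take a Gilbert–Varshamov code of relative distance $1/4$.

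In the last case, balls of radius $\varepsilon\log N$ contain at most $\sqrt N$ nodes, for a fixed small $\varepsilon>0$. By (9), $M^{O(1)}$ such balls cover $V$.

2. This follows from Proposition 6.3. Small $N$ are covered by the bound $\kappa\ge1/32$ of Proposition 6.2.

3. Let $n$ be the diameter. Iterating (9) gives $\log N\le(1+\log_2n)\log M$. By Propositions 6.3 and 6.2, the two factors are $O(\kappa^2)$ and $O(\kappa)$. ∎

### 6.3 Hierarchical classification and spaces of bounded price

For a fractional power of a metric, Proposition 6.2 is sharp.

**Proposition 6.5.** *If $d=\rho^\alpha$ for a metric $\rho$ and some $0<\alpha<1$, then $\kappa(V,d)\le C_\alpha\log M(V,d)$, where $C_\alpha$ depends only on $\alpha$.*

*Proof.* Build the tree of Section 5.2 from $\rho$. Consider the children of a vertex at level $\ell$. The centres of their last cells are more than $8r_{\ell-1}$ apart, and they lie in a $\rho$-ball of radius $10r_\ell$. In the metric $d$, the ratio of this radius to this separation is at most $22.5$. Applying (9) six times shows that there are at most $M^6$ children.

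Now let $\theta$ be uniform on each set of siblings, so that $a_v\le\log(4M^6)$. Define $F$ by (7) with $\rho$ in place of $d$, and with the $\ell$-th summand multiplied by $r_\ell^{\alpha-1}$. The proofs of Lemmas 5.4 and 5.6 are unchanged. With $t=\rho(i,j)$, Lemma 5.7 is replaced by
$$|F(\nu,i)-F(\nu,j)|\le\log(4M^6)\sum_\ell r_\ell^{\alpha-1}\min\{t,r_\ell\}\le C_\alpha\log M\cdot t^\alpha,$$
and $t^\alpha=d(i,j)$.

In the proof of Proposition 5.8, the right side of (8) becomes $\sum_\ell r_\ell^\alpha t_\ell^2$, and $d(I,J)\le360Z^\alpha$. The final estimate holds for $Z^\alpha$ with the constant $1+2/(18^{\alpha/2}-1)$. We conclude as in Theorem 5.9. ∎

On the leaves of a taxonomy, the height of the lowest common ancestor is an ultrametric. It is the distance underlying the Hierarchical error distance. The square of an ultrametric is a metric, so Propositions 6.2 and 6.5 (with $\alpha=\frac12$) give the following.

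**Corollary 6.6.** *On the leaves of every taxonomy, with this distance, $c\log M\le\kappa\le C\log M$.*

We can now show that there is no third obstruction. A metric space $X$ is *doubling* if every ball is covered by a bounded number of balls of half the radius. Equivalently, $M(V)$ is bounded over the finite sets $V\subseteq X$. The space is a *snowflake* if its metric is bi-Lipschitz equivalent to $\rho^\alpha$ for some metric $\rho$ and some $0<\alpha<1$.

We use a theorem of Laakso, published in Tyson and Wu (2005): a metric space that is not a snowflake is *line-fitting*. In particular, for every $n$ it contains a rescaled copy of the path with $n$ nodes, with bi-Lipschitz distortion at most $2$.

**Theorem 6.7.** *Let $X$ be a metric space. The price $\kappa(V)$ is bounded over the finite subsets $V\subseteq X$ if and only if $X$ is a doubling snowflake.*

*Proof.* Suppose $X$ is a doubling snowflake. The doubling property is invariant under bi-Lipschitz equivalence, so Proposition 6.5 and (1) bound the price.

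Conversely, suppose the price is bounded. Then $X$ is doubling by Proposition 6.2. If $X$ were not a snowflake, then Laakso's theorem, (1) and Corollary 6.4(2) would give finite subsets of arbitrarily large price. ∎

The following table summarises the bounds.

| Outcome space | Factor lost by any kernel score | Optimal factor $\kappa$ |
|---|---|---|
| Any weighted graph | $\Omega(M)$ | between $c\log M$ and $C\log N$ |
| Any unweighted graph | $\Omega(N)$ | between $c(\log N)^{1/3}$ and $C\log N$ |
| Complete graphs, stars, hypercubes, expanders | $\Omega(N)$ | $\Theta(\log N)$ |
| Ordinal categories | $\Omega(N)$ | between $c\sqrt{\log N}$ and $C\log N$ |
| Leaves of any taxonomy | $\Omega(M)$ | $\Theta(\log M)$ |

## 7 Discussion

**Scope and limitations.** The constant in Theorem 5.9 is large and has not been optimised. The proven advantage over kernel scores is therefore asymptotic, and we report no experiments. Evaluating the Envelope score requires solving a convex program with $O(N^2L)$ variables, which is far more expensive than a Laplacian solve. Universality compares regrets against the true distribution, and does not imply that different scores rank two imperfect estimates in the same order.

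**Choice of scoring rule.** If the relevant type of error is known in advance, a kernel score designed for it remains the economical choice. If it is not known, Proposition 6.1 shows that no kernel, and hence no fixed mixture of resolutions, gives a good uniform guarantee. The Envelope score does.

There is no such guarantee on the real line. The proof of Proposition 6.3 uses only test scores, and these are defined on the whole line. Applying it to finer and finer grids shows that no Lipschitz proper score on $[0,1]$ dominates all Lipschitz kernel scores up to a constant.

**Extensions and future work.** The function $F(\nu,i)$ is convex in $\nu$, and Proposition 5.8 holds for every routing. A model can thus be trained to output $\nu$ directly, with $P(\nu)$ as its estimate and no inner minimisation.

Theorem 5.9 also covers the selection of $m$ nodes. Under any metric on the $m$-element subsets of $V$, it gives the factor $O(m\log N)$.

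The exact order of the price for ordinal categories remains open.

## 8 Conclusion

On every graph there is a strictly proper Lipschitz score that is, up to a factor $O(\log N)$, as sensitive as every Lipschitz kernel score to every error. This factor is optimal in general, and on unweighted graphs kernel scores miss it exponentially. The factor stays bounded precisely on doubling snowflakes.

## Appendix A: The lower bound on paths

The idea is to spread a distribution at $m$ scales simultaneously. By (4), each scale increases the entropy at a rate of order $1/\Lambda$, and these gains add up. The displacements have independent signs, so the transport cost grows only at rate $\sqrt m$.

*Proof of Proposition 6.3.* Let $H$ be the entropy of a $\Lambda$-universal score. For a random variable $X$ in $[0,n]$, let $\hat H(X)$ be the entropy of the distribution of the node $x_{\lfloor X+U\rfloor}$, where $U$ is independent and uniform on $[0,1)$. Rounding two variables with the same $U$ preserves their expected distance. By Lemma 3.1,
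$$|\hat H(X)-\hat H(X')|\le\mathbb E|X-X'|.\tag{10}$$

Put $R_\ell=10^\ell$ for $1\le\ell\le m$, and let $\xi_1,\dots,\xi_m$ be independent uniform signs. For $a$ in the box $\mathcal B=\prod_\ell[0,R_\ell]$, let $X_a=\sum_\ell a_\ell\xi_\ell$. With $w=mR_m$, define
$$h(a)=\frac1w\int_{2R_m}^{2R_m+w}\hat H(t+X_a)\,dt.$$
This is well defined because $|X_a|\le2R_m$ and $w+4R_m\le n$. By (10) and the Cauchy–Schwarz inequality, $|h(a)-h(a')|\le\|a-a'\|_2$. Hence, almost everywhere,
$$\sum_{\ell=1}^m\partial_\ell h\le\sqrt m.\tag{11}$$
We now bound the average of each $\partial_\ell h$ over $\mathcal B$ from below.

*Step 1: the gain at one scale.* Fix $\ell$, $t$ and the coordinates $a_j$ for $j\ne\ell$. Write
$$R=R_\ell,\qquad Y=\sum_{j\ne\ell}a_j\xi_j,\qquad Y^>=\sum_{j>\ell}a_j\xi_j,$$
and let $\Sigma$ be the set of possible values of $Y^>$. Let $p_\pm$ be the distributions on $V$ obtained by rounding $t+Y\pm R$. Since $|Y-Y^>|\le R/9$ and $1\le R/10$, the rounded values are within $R/4$ of $t+Y^>\pm R$.

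Let $A$ be the set of nodes $x_b$ with $b$ within $R/4$ of $t+\Sigma+R$, and let $f=(R/2-d(\cdot,A))_+$. Then $f=R/2$ on the support of $p_+$. At the rounded value of $t+Y-R$, the function $f$ vanishes unless
$$|Y^>-z-2R|\le R\quad\text{for some }z\in\Sigma.\tag{12}$$
Let $\beta(a)$ be the probability of (12), which does not depend on $t$. Then $f^\top(p_+-p_-)\ge(1-\beta(a))R/2$, and (4) gives
$$\hat H(t+Y+R\xi_\ell)\ \ge\ \frac{\hat H(t+Y+R)+\hat H(t+Y-R)}2+\frac{R(1-\beta(a))^2}{16\Lambda}.\tag{13}$$

*Step 2: the event (12) is rare.* Fix the signs $\xi$, and let $a$ be uniform on $\mathcal B$. A value $z$ satisfying (12) must come from a sign vector $(\xi'_j)_{j>\ell}$ different from $(\xi_j)_{j>\ell}$. There are $2^{j-\ell-1}$ such vectors whose largest differing index is $j$.

For each of them, $Y^>-z$ equals $\pm2a_j$ plus terms that do not involve $a_j$. It therefore satisfies (12) with probability at most $R/R_j$. Summing gives
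$$\mathbb E_a\beta\le\sum_{s\ge1}2^{s-1}10^{-s}=\tfrac18.$$
By Jensen's inequality, the last term of (13) has average at least $R/(21\Lambda)$.

*Step 3: averaging over translations.* The function $g(t)=\hat H(t+Y)$ is 1-Lipschitz by (10). Integrate $\frac12g(t+R)+\frac12g(t-R)-g(t)$ over the window $[2R_m,2R_m+w]$. Only two boundary terms remain. At an endpoint $s$ the term is
$$\pm\frac12\int_s^{s+R}[g(t)-g(t-R)]\,dt,$$
which has absolute value at most $R^2/2$. The average over the window is therefore at least $-R^2/w\ge-R/m$.

Averaging (13) over $t$ and $a$ now yields
$$\mathbb E_a\,\partial_\ell h=\frac1R\,\mathbb E_a\big[h|_{a_\ell=R}-h|_{a_\ell=0}\big]\ \ge\ \frac1{21\Lambda}-\frac1m.$$
Summing over $\ell$ and using (11), we obtain $m/(21\Lambda)\le\sqrt m+1\le2\sqrt m$. Hence $\Lambda\ge\sqrt m/42$. ∎
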